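\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{On the necessity of singular gains in fixed-time control and their replacement by one bit of memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Prescribed-time controllers meet a deadline from every initial state by means of gains that become singular at the deadline. For chains of integrators the singularity is known to be avoidable. We ask whether it is avoidable in general, calling the gain bounded if the input is bounded by a time-independent continuous function of the current plant state. For the usual controllers the answer is no. We give a $C^\infty$ planar control-affine plant that is controllable between any two states in any time, has a smooth static global stabilizer, and has a smooth prescribed-time controller. Yet no static, dynamic or time-varying feedback with bounded gain, understood in the sense of Filippov, makes it fixed-time stable.

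One bit of memory changes the answer. Consider locally Lipschitz control-affine plants with unconstrained inputs and a disturbance of known bound in the drift. We show that a small-time steering condition is necessary and sufficient for enforcing every Upper Bound of the Settling Time (\textit{UBST}) with bounded gain and with an input bound at the origin that is independent of the \textit{UBST}. The controller needs only a clock and one sampled bit. It is uniformly Lyapunov stable and tolerates measurement noise below a positive state-dependent threshold.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A system is fixed-time stable if its settling time has an upper bound (\textit{UBST}) that is valid for all initial conditions~\cite{Polyakov}. A widely used way of assigning this bound is prescribed-time control~\cite{Song}, in which a time-varying gain tends to infinity at the deadline. Such a gain cannot be implemented, and for integrator chains of order at least two it makes the loop arbitrarily sensitive to measurement noise~\cite{Limitations}.

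Much effort has therefore gone into removing the singularity. G\'omez-Guti\'errez~\cite{GG} did so for a perturbed chain of integrators, by combining a bounded time-varying gain with an autonomous fixed-time controller. Related designs use non-Lipschitz feedback~\cite{Chitour,Orlov}, periodic delayed feedback~\cite{Zhou}, or gains that depend on the initial state~\cite{PK}. Each relies on a linear or normal-form structure of the plant. In the other direction, a singular gain is known to be necessary when the closed loop is linear~\cite{Shakouri} or obeys a linear growth bound~\cite{Limits}. These results restrict the form of the feedback, and the nonlinear controllers of~\cite{Polyakov,GG} escape them. They leave open whether a \emph{plant} can require a singular gain. More broadly, deciding which deadlines a given plant can meet is listed as an open problem in~\cite{Review}.

This paper studies these questions for control-affine plants. Gains are called bounded if $|u|_\infty\le M(|x|)$ for a continuous function $M$, as for the bounded-gain controllers of~\cite{GG}. We prove the following.
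\begin{enumerate}
\item A plant can require a singular gain (Theorem~\ref{Th:No}). Our example is smooth, planar and controllable in any time, and it has a smooth prescribed-time controller. It has no fixed-time controller with bounded gain that is described by a differential equation in the sense of Filippov, whatever the number of controller states.
\item For plants with a bounded disturbance in the drift, a steering condition characterizes when every \textit{UBST} can be enforced with bounded gain and with a common input bound at the origin (Theorem~\ref{Th:Yes}).
\item Under that condition a clock and one bit of memory suffice, for any number of states and inputs. In particular, they can replace any prescribed-time controller in the sense of Definition~\ref{Def:PT}, provided the origin is an equilibrium for some constant disturbance (Corollary~\ref{Cor:PT}). By item 1, the bit cannot be dropped.
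\end{enumerate}

Several classical ideas enter the proofs. The obstruction is an exit-set argument in the manner of Wa\.zewski~\cite{Wazewski}. It is global, and so is compatible with the local small-time stabilization theorems of Coron~\cite{Coron}. The positive result uses the stable bridges and extremal aiming of Krasovskii and Subbotin~\cite{KS}. It is well known that sampling and hysteresis overcome obstructions to asymptotic or nearly time-optimal stabilization~\cite{CLSS,Sontag,PT}. Those controllers store a control value or the index of a patch. What we add is a deadline common to all initial states, under a gain bound in terms of the current state, with the memory reduced to one bit.

\textbf{Notation:} $|\cdot|$ is the Euclidean norm and $|\cdot|_\infty$ is the maximum norm. $B_r$ is the closed Euclidean ball of radius $r$ about the origin, and $e_1,\dots,e_m$ is the standard basis of $\R^m$. $\mathrm{Sgn}$ is the componentwise sign, with $\mathrm{Sgn}(0)=[-1,1]$.

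Section~\ref{Sec:Prelim} defines the classes of controllers that we compare. Section~\ref{Sec:Main} contains the two theorems, Section~\ref{Sec:Ex} applies them, and Section~\ref{Sec:Concl} concludes.

\section{Preliminaries}
\label{Sec:Prelim}

We study the plant
\begin{equation}\label{Eq:Plant}
\dot x=f(x,\delta)+G(x)u,\qquad y=x+\eta,
\end{equation}
with state $x\in\R^n$, input $u\in\R^m$ and measurement $y$. The disturbance $\delta(t)$ is measurable, with values in a known nonempty compact set $D$. The map $f$ is continuous, and locally Lipschitz in $x$ uniformly in $\delta$. The matrix $G=[g_1,\dots,g_m]$ is locally Lipschitz. The noise $\eta(t)$ is measurable and locally bounded, and it is zero unless stated otherwise. As in~\cite{GG}, the clock of the controller starts at the initial time, which we take to be $0$.

A controller assigns to each $x(0)$ and $\delta$ a nonempty set of solutions $(x,u)$, with $u$ locally bounded in time. It is \emph{causal} if, whenever $\delta'=\delta$ on $[0,t]$, the restriction to $[0,t]$ of a solution for $\delta$ can be continued to a solution for $\delta'$. Thus a causal controller may have unlimited memory and may even measure $\delta$.

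\begin{definition}[Fixed-time stability]
The closed loop is fixed-time stable with \textit{UBST} $T_c$ if there is a class-$\mathcal K_\infty$ function $\alpha$ such that, for every $\delta$, all maximal solutions exist on $[0,\infty)$, satisfy $|x(t)|\le\alpha(|x(0)|)$, and vanish for $t\ge T_c$.
\end{definition}

The bound by $\alpha$ is equivalent to Lyapunov stability together with uniform boundedness of the solutions from each bounded set.

\subsection{Classes of controllers}

\begin{definition}[Bounded gain]
A controller has bounded gain if there is a continuous nondecreasing function $M$ such that $|u(t)|_\infty\le M(|y(t)|)$ almost everywhere along every solution.
\end{definition}

This allows relays, fractional powers and superlinear terms. It holds for every memoryless feedback that is bounded on bounded sets of states, uniformly in time.

\begin{definition}[Prescribed-time controller]\label{Def:PT}
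Let $k:[0,T)\times\R^n\to\R^m$ be continuous, and locally Lipschitz in $x$ locally uniformly in $t$, with $k(t,0)=0$. The feedback $u=k(t,x)$ is a prescribed-time controller if:
\begin{enumerate}
\item for all $s\in[0,T)$ and $R>0$, the solutions with $x(s)\in B_R$ exist on $[s,T)$, are bounded, and tend to $0$ as $t\to T$, uniformly in $x(s)$ and $\delta$;
\item for some $r_*>0$, the inputs are uniformly bounded along the solutions with $x(0)\in B_{r_*}$.
\end{enumerate}
\end{definition}

The first requirement is a uniform version of the absolute deadline of~\cite{Limitations}.

\begin{definition}[Connected controller]
A controller whose solutions exist for all $t\ge0$ is connected if, for every $\delta$, every line segment $I\subset\R^n$ and every $T>0$, the trajectories $x|_{[0,T]}$ with $x(0)\in I$ form a connected subset of $C([0,T];\R^n)$.
\end{definition}

A forward complete closed loop whose solutions are unique and depend continuously on $x(0)$ is connected. This covers Lipschitz delayed feedback. So is a forward complete closed loop with
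\begin{equation}\label{Eq:Dynamic}
u=k(t,x,z),\qquad \dot z=h(t,x,z),\qquad z(0)=z_0(x(0)),
\end{equation}
where $z$ has any finite dimension, $k$ and $h$ are measurable and locally bounded, $z_0$ is continuous, and solutions are those of Filippov. Indeed, consider a forward complete differential inclusion that is locally bounded, measurable in time and upper semicontinuous in the state, with nonempty compact convex values. Its solution set on $[0,T]$ is compact and connected, and depends upper semicontinuously on the initial state~\cite[\S7]{Deimling}. A set-valued map with these properties sends connected sets to connected sets.

\begin{definition}[One-bit controller]
A one-bit controller is a feedback $u=k(t,y,q)$ with $q\in\{-1,1\}$. At each instant $s$ of a set fixed in advance, $q$ is replaced by a value $Q_s(y(s))$. Between these instants $q$ is constant, and discontinuities of $k$ in $y$ are convexified.
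\end{definition}

\subsection{Steering under disturbances}

\begin{definition}\label{Def:Steer}
$B_R$ is steerable to $B_r$ in time $\tau$ with bound $U$ if there is a family $\mathcal S$ of trajectories $(x,u,\delta)$ of~\eqref{Eq:Plant}, each defined on its own interval $[0,\sigma]\subset[0,\tau]$, such that:
\begin{enumerate}
\item every member satisfies $|x|\le U$, $|u|_\infty\le U$ and $x(\sigma)\in B_r$;
\item every point of $B_R$ is the initial state of a member;
\item for every member, every $t<\sigma$ and every $d\in D$, some member agrees with it on $[0,t]$ and has $\delta\equiv d$ afterwards.
\end{enumerate}
\end{definition}

The third item expresses causality. Without disturbances, Definition~\ref{Def:Steer} is a statement about open-loop inputs.

\section{Main Results}
\label{Sec:Main}

\subsection{A plant that requires a singular gain}

Consider the unbounded closed region
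\[
P=\{x\in\R^2:\ x_1\ge1,\ \ 0\le x_2\le\tfrac12,\ \ x_1x_2\le1\}
\]
and its complement $O=\R^2\setminus P$. The region $P$ consists of the rectangle $[1,2]\times[0,\frac12]$ and a narrowing tail to its right. Its boundary has four sides:
\[
E_1=\{1\}\times[0,\tfrac12],\qquad E_2=[1,\infty)\times\{0\},\qquad
E_3=\{x_1\ge2,\ x_1x_2=1\},\qquad E_4=[1,2]\times\{\tfrac12\}.
\]
Every closed set is the zero set of a smooth function with values in $[0,1]$. Fix $C^\infty$ functions $a,b:\R^2\to[0,1]$ with
\[
a^{-1}(0)=E_1\cup E_3,\qquad b^{-1}(0)=E_2\cup\big(P\cap\{x_1\ge2\}\big),
\]
and consider the undisturbed plant
\begin{equation}\label{Eq:Counter}
\dot x_1=-x_1+a(x)u_1,\qquad
\dot x_2=3x_2-\frac{x_1}{1+x_1^2}+b(x)u_2 .
\end{equation}
Its solutions do not escape in finite time under bounded inputs. The product $p=x_1x_2$ satisfies
\begin{equation}\label{Eq:p}
\dot p=2p-\frac{x_1^2}{1+x_1^2}+x_2\,a(x)u_1+x_1\,b(x)u_2 .
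\end{equation}
Since $b$ vanishes on $E_2$ and on the tail, there is a constant $\ell$ such that $b(x)\le\ell x_2$ on $P$.

The idea is as follows. A state far out in the tail can leave $P$ quickly, either through $E_1\cup E_2$ or through $E_3$. These two exits are joined only by $E_4$. To reach $E_4$, the small coordinate $x_2$ must be multiplied by a large factor, and the input can speed this up only inside the rectangle.

\begin{lemma}\label{Lem:Exit}
Let $x(t)\in\partial P$, and let $u$ be bounded near $t$. If $x(t)\in E_4$, assume also that $u_2\ge0$ near $t$. Then the solution of~\eqref{Eq:Counter} is in $O$ just after $t$, and in the interior of $P$ just before $t$.
\end{lemma}
\begin{proof}
For every input we have $\dot x_1=-1$ on $E_1$, $\dot x_2<0$ on $E_2$, and $\dot p>1$ on $E_3$. On $E_4$ we have $\dot x_2\ge1$ if $u_2\ge0$. For bounded inputs these signs persist nearby. Hence every constraint of $P$ that is active at $x(t)$ is crossed strictly outwards.
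\end{proof}

\begin{lemma}\label{Lem:Empty}
For every compact $K\subset\R^2$ and $\tau>0$, there is a piecewise constant input, of duration at most $\tau$, at the end of which all solutions from $K$ lie in $O$. This remains true if other bounded input values are used while the state is in a fixed compact subset of $O$.
\end{lemma}
\begin{proof}
Take $R\ge2$ with $K\subset\{x_1\le R\}$, and put $\beta=1/(4R)$. Choose $\theta>0$ with $2\theta\le\min\{\tau,\beta\}$ and $e^{3\theta}\le2$. Apply $u=(-N,0)$ on $[0,\theta)$ and $u=(N,N)$ on $[\theta,2\theta]$, with $N$ large. By Lemma~\ref{Lem:Exit}, no solution passes from $O$ to $P$. It therefore suffices to exclude solutions that stay in $P$ throughout $[0,2\theta]$.

Suppose such a solution has $x_2(0)\le\beta$. On $[0,\theta]$ it lies in $[1,R]\times[0,1/(2R)]$, where $a$ vanishes only for $x_1=1$, and it satisfies $\dot x_1\le-1-Na(x)$. Let $c_1>0$ be the minimum of $a$ on the part of this rectangle where $x_1\ge1+\theta/4$. The solution can keep $x_1\ge1$ for a time of at most $R/(Nc_1)+\theta/4$. For large $N$ this is less than $\theta$, a contradiction.

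Suppose instead that $x_2(0)>\beta$. Since $\dot x_2\ge-1/2$ in $P$, the solution stays in the compact set $P\cap\{x_2\ge\beta/2\}$. On this set $x_2a+x_1b$ vanishes only where $p=1$, so it is at least some $c_2>0$ where $p\le1-\theta/4$. On $[\theta,2\theta]$, equation~\eqref{Eq:p} gives $\dot p\ge Nc_2-1$ for $p\le1-\theta/4$, and $\dot p\ge1/2$ for larger $p$. The solution can keep $p\le1$ for a time of at most $1/(Nc_2-1)+\theta/2$. For large $N$ this is again less than $\theta$.

The argument uses the input only near $P$, which proves the last assertion.
\end{proof}

\begin{theorem}\label{Th:No}
The plant~\eqref{Eq:Counter} has the following properties.
\begin{enumerate}
\item Any state can be driven to any other state, in any positive time, by a bounded input.
\item A $C^\infty$ static feedback makes the origin globally asymptotically stable.
\item For every $T>0$ there is a $C^\infty$ prescribed-time controller on $[0,T)$. Along each of its solutions, $u(t)\to0$ as $t\to T$.
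\item Suppose a connected controller satisfies $|u|_\infty\le U$ whenever $|x|\le3$. Then, for every $R>4$, some solution with $x(0)\in\{R\}\times[0,1/R]$ stays in $P$ throughout $[0,T_R]$, where
\[
T_R=\frac{\ln(R/4)}{3+\ell U}.
\]
\end{enumerate}
Consequently, no connected controller with bounded gain makes~\eqref{Eq:Counter} fixed-time stable, with any \textit{UBST}.
\end{theorem}
\begin{proof}
\emph{Item 1.} The set $\Omega=O\cup\big((1,2)\times(0,\frac12]\big)$ is open and connected, and $a,b>0$ on it. Hence any smooth path in $\Omega$ can be followed at any speed. By Lemma~\ref{Lem:Empty}, every state can be driven into $\Omega$ in arbitrarily short time.

It remains to do the same in reverse time from a point of $P$. By Lemma~\ref{Lem:Exit}, reverse motion with $u=0$ takes a boundary point into the interior at once. From an interior point, the horizontal segment leading to $x_1=3/2$ lies in the interior, where $a>0$. Take $u=(\pm N,0)$ and rescale time by $N$. As $N\to\infty$ the reverse motion converges to a motion along this segment, so it reaches $\Omega$ in time $O(1/N)$.

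\emph{Item 2.} Let $\chi_0$ be smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[\frac34,\infty)$. Put $u_1=0$ and $u_2=-4\chi_0(x_1)x_2/b(x)$ for $x_1<1$, and $u=0$ elsewhere. This feedback is smooth, and it gives
\[
\dot x_1=-x_1,\qquad \dot x_2=(3-4\chi_0(x_1))x_2-x_1/(1+x_1^2).
\]
The linearization is Hurwitz. Along every solution $\chi_0(x_1)=1$ eventually, so every solution tends to $0$.

\emph{Item 3.} The open set $O$ is connected, and so is its complement $P\cup\{\infty\}$ in the sphere. By the Riemann mapping theorem there is a diffeomorphism $z=\Psi(x)$ of $O$ onto the open unit disc, with $\Psi(0)=0$. Write~\eqref{Eq:Counter} as $\dot x=f(x)+G(x)u$. The matrix $G$ is invertible on $O$, where the feedback
\[
v(x,\lambda)=-G(x)^{-1}\big(f(x)+\lambda\,\Psi'(x)^{-1}\Psi(x)\big)
\]
gives $\dot z=-\lambda z$. Let $Z=\Psi^{-1}(B_{1/4})$. Let $\chi$ be a smooth cutoff with compact support in $O$ and equal to $1$ on $Z$, and put
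\[
k_0(t,x)=\chi(x)\,v\big(x,2/(T-t)\big).
\]
Under any feedback that equals $k_0$ on $Z$, the set $Z$ is forward invariant, and in it $z=O((T-t)^2)$ and $u=O(T-t)$.

We claim that, for every compact $K$ and $0\le s<s'<T$, there is a bounded smooth feedback on $[s,s']\times\R^2$ that drives $K$ into the interior of $Z$, and that equals $k_0$ when $x\in Z$ or $t$ is near $s$ or $s'$.

First apply $k_0+(1-\chi)\bar u(t)$, where $\bar u$ is the input of Lemma~\ref{Lem:Empty} for $\tau=(s'-s)/2$. This maps $K$ onto a compact subset of $O$, contained in $\{|z|\le\varrho\}$ for some $\varrho\in(\frac14,1)$. For the remaining time apply
\[
\tilde\chi(x)\,v\big(x,\,2/(T-t)+N\psi(x)\big).
\]
Here $\tilde\chi$ is a smooth cutoff with compact support in $O$ and equal to $1$ on $\{|z|\le\varrho\}$, and $\psi\ge0$ is smooth with zero set $Z$. For each $\epsilon>0$, the time needed to reach $|z|\le\frac14+\epsilon$ tends to zero as $N\to\infty$. From there, any time longer than $(T/2)\ln(1+4\epsilon)$ gives $|z|<\frac14$. So for large $N$ all solutions from $K$ end in the interior of $Z$.

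Finally, interpolate smoothly in $t$ between consecutive feedbacks, and with $k_0$ at both ends, using convex combinations on short intervals. This changes nothing on $Z$. If the intervals are short enough, continuous dependence keeps the compact set of final states in the interior of $Z$. The claim follows.

Now let $s_j=T(1-2^{-j})$, $j\ge0$, and define $k$ inductively. Given $k$ up to time $s_j$, let $K_j$ be the closure of the set of states at time $s_j$ of the solutions that start in $B_j$ at any time in $[0,s_j]$. This set is compact. Define $k$ on $[s_j,s_{j+1}]$ by applying the claim to $K_j$. The resulting feedback is smooth, and $k(t,0)=0$. All solutions with $x(s)\in B_R$ lie in $Z$ from time $s_{j+1}$ on, as soon as $j\ge R$ and $s_j\ge s$. This proves item 3.

\emph{Item 4.} In $P$, the function $b$ is nonzero only where $|x|\le3$. Hence $\dot x_2\le(3+\ell U)x_2$ in $P$. A solution from $I=\{R\}\times[0,1/R]$ therefore has $x_2\le1/4$ as long as it has not left $P$ and $t\le T_R$.

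Suppose every solution from $I$ visits $O$ during $[0,T_R]$. Let $\sigma<T_R$ be its first time on $\partial P$. Then $x(\sigma)\notin E_4$, so $x(\sigma)$ lies in one of the disjoint closed sets $E_1\cup E_2$ and $E_3$. The solution is in the interior of $P$ on $[0,\sigma)$, and by Lemma~\ref{Lem:Exit} it is in $O$ just after $\sigma$. Lying in the interior on a compact interval, and lying in $O$ at a given time, both persist under uniformly small changes of the trajectory. Thus $\sigma$, and with it $x(\sigma)$, is a continuous function on the set of trajectories from $I$.

That set is connected. However, $x(\sigma)\in E_2$ for $x(0)=(R,0)$, while $x(\sigma)\in E_3$ for $x(0)=(R,1/R)$. This contradiction proves item 4. The last assertion follows with $U=M(3)$, since $0\notin P$ and $T_R\to\infty$ as $R\to\infty$.
\end{proof}

\begin{remark}
Theorem~\ref{Th:No} does not exclude controllers of the form~\eqref{Eq:Dynamic} whose gain grows with the initial state or with an internal variable. It shows that, if they meet a deadline for~\eqref{Eq:Counter}, they apply arbitrarily large inputs while the plant is in the fixed ball $B_3$.
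\end{remark}

\subsection{One bit of memory suffices}

We return to the general plant~\eqref{Eq:Plant}.

\begin{assumption}\label{As:Steer}
\begin{itemize}
\item[(S1)] For all $\tau,R,r>0$, $B_R$ is steerable to $B_r$ in time $\tau$ with some bound.
\item[(S2)] There is $U_0>0$ with the following property. For every $\tau>0$ there is $R>0$ such that, for every $r>0$, $B_R$ is steerable to $B_r$ in time $\tau$ with bound $U_0$.
\end{itemize}
\end{assumption}

Only approximate steering is assumed, and no stabilizing feedback is assumed to exist. Let $\Lambda(\rho)$ be a Lipschitz constant of $x\mapsto f(x,d)+G(x)u$ on $B_\rho$, valid for all $d\in D$ and $|u|_\infty\le U_0$, and chosen nondecreasing in $\rho$. Near the origin we will use the relay
\[
w(y)=-U_0\,\mathrm{Sgn}\big(G(0)^Ty\big).
\]

\begin{lemma}\label{Lem:Hold}
Under (S2), for every $d\in D$ there is $u_d$ with $|u_d|_\infty\le U_0$ and $f(0,d)+G(0)u_d=0$. Moreover, there is a constant $C_0$ such that, for $|x|\le1$ and $u\in w(y)$,
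\begin{equation}\label{Eq:Hold}
\tfrac{d}{dt}|x|^2\le2\Lambda(1)|x|^2+C_0|\eta| .
\end{equation}
\end{lemma}
\begin{proof}
Suppose $u_d$ does not exist for some $d$. By separation and continuity, there are a unit vector $v$ and $\rho>0$ such that $\ip{v}{f(x,d)+G(x)u}>0$ for $x\in B_\rho$ and $|u|_\infty\le U_0$. Take $\tau$ so small that these inputs cannot lead from $B_{\rho/2}$ out of $B_\rho$ in time $\tau$. For any $R\le\rho/2$, a trajectory from $Rv$ with $\delta\equiv d$ then keeps $\ip{v}{x}\ge R$. It does not reach $B_{R/2}$, contrary to (S2).

For the estimate, note that $\ip{x}{\dot x}\le\Lambda(1)|x|^2+\ip{G(0)^Tx}{u-u_\delta}$. Substitute $x=y-\eta$ in the last term, and use $\ip{G(0)^Ty}{u-u_\delta}\le0$.
\end{proof}

The next lemma carries out a steering task with one bit. The input channels take turns, and the bit holds the sign of the active channel. Ordinary extremal aiming would choose all $m$ signs from one reference point, which would have to be stored. We avoid this by including the effect of the remaining turns in the function that is minimized.

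\begin{lemma}\label{Lem:Stage}
Assume (S2). Let $B_R$ be steerable to $B_{3r}$ in time $\tau$ with bound $U\ge U_0$, and let $\tau\Lambda(6r)\le\ln2$. Put $\bar R=\max\{U,6r\}$. Then there are $\varepsilon>0$, a finite partition of $[0,\tau)$ into intervals $[s,s^+)$, and for each interval a channel $i_s$ and a map $Q_s:\R^n\to\{-1,1\}$, with the following property. Suppose that $x(0)\in B_R$ and that
\begin{itemize}
\item $|u|_\infty\le mU$ at all times;
\item $u(t)=mU\,Q_s(y(s))\,e_{i_s}$ whenever $t\in[s,s^+)$ and $|y(t)|\ge2r$;
\item $|\eta(t)|\le\varepsilon$ whenever $|x(t)|\ge2r$.
\end{itemize}
Then, for every $\delta$, we have $|x|\le\bar R+1$ on $[0,\tau]$ and $|x(\tau)|\le7r$.
\end{lemma}
\begin{proof}
\emph{Step 1: reference sets.} Let $\mathcal S$ be the family of Definition~\ref{Def:Steer}. Let $W(t)$ be the union of the ball of radius $3re^{\Lambda(6r)t}$ and the set of states $x(t)$ of the members of $\mathcal S$ that are defined at time $t$. Then
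\[
B_R\subset W(0),\qquad B_{3r}\subset W(t)\subset B_{\bar R},\qquad W(\tau)\subset B_{6r}.
\]
From any $\xi\in W(t)$, and for any constant disturbance $d$, some input bounded by $U$ keeps the state in $W(\cdot)$ up to time $\tau$. Indeed, in the ball one uses $u_d$, which gives $|\dot\xi|\le\Lambda(6r)|\xi|$. Outside the ball one follows a member of $\mathcal S$ with $\delta\equiv d$ until it ends in $B_{3r}$, and then uses $u_d$.

\emph{Step 2: choice of the bit.} Divide $[0,\tau)$ into $N$ rounds of length $\Delta=\tau/N$, and each round into $m$ equal turns. Turn $i$ uses channel $i$. Put $\varepsilon=\Delta^2$ and $H(x,v)=\max_{d\in D}\ip{v}{f(x,d)}$. For round $l\in\{0,\dots,N-1\}$ and $i=0,\dots,m$, define
\begin{align*}
\varphi_i(x,\xi)&=|x-\xi|^2+2\Delta\,\frac{m-i}{m}\,H(x,x-\xi)-2\Delta U\sum_{k>i}\big|\ip{x-\xi}{g_k(x)}\big|,\\
\Phi_{l,i}(x)&=\inf\{\varphi_i(x,\xi):\ \xi\in W((l+1)\Delta)\}.
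\end{align*}
Let $V_l(x)=\operatorname{dist}(x,W(l\Delta))^2$, so that $\Phi_{l,m}=V_{l+1}$. If $s$ is the start of turn $i$ of round $l$, fix for each $y$ a point $\xi\in W((l+1)\Delta)$ with
\[
\varphi_{i-1}(y,\xi)\le\Phi_{l,i-1}(y)+\Delta^2,
\]
and choose $Q_s(y)\in\{-1,1\}$ so that $Q_s(y)\ip{y-\xi}{g_i(y)}\le0$.

Below, all states lie in $B_{\bar R+2}$, and $C$ and the constants in $O(\cdot)$ are independent of $N$. On this ball the $\varphi_i$ and $\Phi_{l,i}$ are uniformly Lipschitz. The last two terms of $\varphi_i$ change by $O(\Delta^2)$ when $x$ or $\xi$ changes by $O(\Delta)$.

\emph{Step 3: start of a round.} Take $\xi\in W(l\Delta)$, put $v=x-\xi$, and let $d$ attain $H(x,v)$. By Step 1 there is $\xi'\in W((l+1)\Delta)$ with
\[
\xi'=\xi+\Delta\big(f(\xi,d)+G(\xi)\bar u\big)+O(\Delta^2),\qquad|\bar u|_\infty\le U.
\]
Replacing $\xi$ by $x$ in $f$ and $G$, we obtain
\[
|x-\xi'|^2\le(1+C\Delta)|v|^2-2\Delta H(x,v)+2\Delta U\sum_{k=1}^m|\ip{v}{g_k(x)}|+C\Delta^2 .
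\]
Hence $\varphi_0(x,\xi')\le(1+C\Delta)|v|^2+C\Delta^2$. Taking the infimum over $\xi$ gives
\begin{equation}\label{Eq:Round}
\Phi_{l,0}(x)\le(1+C\Delta)V_l(x)+C\Delta^2 .
\end{equation}

\emph{Step 4: the turns.} Suppose first that $|x|>5r/2$ throughout round $l$. For large $N$ this implies $|\eta|\le\Delta^2$ and $|y|\ge2r$ throughout the round. Let $x$ and $y$ be the state and the measurement at the start $s$ of turn $i$, let $\xi$ be the point chosen in Step 2, and let $x^+$ be the state at the end of the turn. Then
\[
x^+=y+\int_s^{s+\Delta/m}f(y,\delta(t))\,dt+\Delta U\,Q_s(y)\,g_i(y)+O(\Delta^2),
\]
and therefore
\[
|x^+-\xi|^2\le|y-\xi|^2+\frac{2\Delta}{m}H(y,y-\xi)-2\Delta U\,|\ip{y-\xi}{g_i(y)}|+C\Delta^2 .
\]
It follows that $\varphi_i(x^+,\xi)\le\varphi_{i-1}(y,\xi)+C\Delta^2$, and so $\Phi_{l,i}(x^+)\le\Phi_{l,i-1}(x)+C\Delta^2$. Chaining the $m$ turns with~\eqref{Eq:Round} yields
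\begin{equation}\label{Eq:Rec}
V_{l+1}\big(x((l+1)\Delta)\big)\le(1+C\Delta)\,V_l\big(x(l\Delta)\big)+C\Delta^2 .
\end{equation}
Suppose instead that $|x|\le5r/2$ at some time in the round. For large $N$ the round then ends in $B_{3r}$, so the left side of~\eqref{Eq:Rec} is zero and the inequality holds as well.

Since $V_0(x(0))=0$, iteration of~\eqref{Eq:Rec} gives $V_l(x(l\Delta))\le\Delta e^{C\tau}$. For large $N$ this is at most $\min\{1/4,r^2\}$, and the state moves by less than $1/2$ in a round. By induction on $l$ the state stays in $B_{\bar R+1}$, which justifies the constants, and $|x(\tau)|\le6r+r$.
\end{proof}

Under Assumption~\ref{As:Steer}, we now assemble a controller for a given $T_c>0$ from stages indexed by $j\in\mathbb Z$. Choose $\tau_j>0$ with
\[
\tau_j\le2^{-|j|}T_c/3,\qquad \tau_j\Lambda(2^{|j|})\le\ln2,
\]
and put $t_j=\sum_{k<j}\tau_k$ and $T=\sum_{k\in\mathbb Z}\tau_k\le T_c$. For $j\ge0$, let $R_j$ be a radius given by (S2) for the time $\tau_j$, reduced so that $R_0\le1$ and $R_{j+1}\le R_j/2$. For $j<0$, let $R_j=2^{|j|}R_0$. Put $r_j=R_{j+1}/7$.

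Then $B_{R_j}$ is steerable to $B_{3r_j}$ in time $\tau_j$ with a bound $U_j\ge U_0$, and we take $U_j=U_0$ for $j\ge0$. Lemma~\ref{Lem:Stage}, shifted to $[t_j,t_{j+1})$, provides a tolerance $\varepsilon_j$, sampling instants, a channel schedule $i(t)$, and the maps $Q_s$ that update the bit $q$. With $\chi_j(y)=\min\{1,\max\{0,|y|/r_j-1\}\}$, define
\begin{equation}\label{Eq:Controller}
u\in\chi_j(y)\,mU_j\,q\,e_{i(t)}+\big(1-\chi_j(y)\big)\,w(y),\qquad t\in[t_j,t_{j+1}).
\end{equation}
Put $u\in w(y)$ at $t=0$, and extend the controller periodically with period $T$.

\begin{theorem}\label{Th:Yes}
For the plant~\eqref{Eq:Plant}, the following are equivalent.
\begin{itemize}
\item[(i)] Assumption~\ref{As:Steer} holds.
\item[(ii)] There is $U_*$ such that, for every $T_c>0$, some causal controller with bounded gain and $M(0)\le U_*$ makes the plant fixed-time stable with \textit{UBST} $T_c$.
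\item[(iii)] Statement (ii) holds with periodic one-bit controllers.
\end{itemize}
Under (i) one may take the controller~\eqref{Eq:Controller}, which has two further properties.
\begin{itemize}
\item[(a)] (Uniform stability) For every $\rho>0$ there is $\nu>0$ such that, without noise, $|x(s)|\le\nu$ implies $|x(t)|\le\rho$ for all $t\ge s$, whatever the time $s$ and the value of the bit.
\item[(b)] (Noise tolerance) For every $\rho>0$ there is a nonincreasing function $\bar\eta:[0,\infty)\to(0,\infty)$ such that every solution with $|\eta(t)|\le\bar\eta(|x(t)|)$ for all $t$ satisfies $|x(t)|\le\rho$ for all $t\ge T_c$, whatever $x(0)$ and $\delta$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (iii) implies (ii). Assume (ii), and take the controller for $T_c=\tau$. By causality, its solutions from $B_R$ on $[0,\tau]$ form a family as in Definition~\ref{Def:Steer}, for every $r$, with bound $\max\{\alpha(R),M(\alpha(R))\}$. For small $R$ this bound is at most $U_*+1$. Thus (i) holds. For the rest of the proof assume (i), and consider~\eqref{Eq:Controller}.

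\emph{Bounded gain.} In stage $j$ we have $|u|_\infty\le U_0$ if $|y|\le r_j$, and $|u|_\infty\le mU_j$ otherwise. Hence, at all times,
\[
|u|_\infty\le m\max\big(\{U_0\}\cup\{U_j:\ j<0,\ r_j<|y|\}\big).
\]
The maximum is over a finite set, because $r_j\to\infty$ as $j\to-\infty$, and it equals $U_0$ for $|y|\le r_{-1}$. So the right side has a continuous nondecreasing majorant $M(|y|)$ with $M(0)=mU_0$. This value does not depend on $T_c$.

\emph{Existence of solutions.} Between sampling instants the closed loop is a locally bounded differential inclusion, measurable in $t$ and upper semicontinuous in $x$, with compact convex values. It therefore has local solutions. The sampling instants accumulate at the start of a period, but this is harmless. If $|x(0)|\le R$, then on a short interval $|x|\le R+1$ and $|y|$ is below all the radii $r_j$ in use. On that interval the controller is just $u\in w(y)$. Without noise, the length of the interval depends only on $R$.

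\emph{Convergence.} Let $\eta=0$ and $|x(0)|\le R$. By the last paragraph, there is an index $j$, depending only on $R$, such that $|x|\le R+1\le R_j$ on $[0,t_j]$. Lemma~\ref{Lem:Stage} and induction give $|x(t_k)|\le R_k$ for all $k\ge j$. They also bound $x$ on $[0,T)$ in terms of $R$ alone, since $U_k=U_0$ for $k\ge0$. The velocity is thus bounded on $[0,T)$, and $R_k\to0$, so $x(T)=0$.

\emph{Small states stay small during a period.} We claim that for every $\rho\in(0,1]$ there is $\nu(\rho)\in(0,\rho]$ with the following property: if $|x(s)|\le\nu(\rho)$ for some $s\in[0,T)$, and $|\eta|\le\nu(\rho)$, then $|x|\le\rho$ on $[s,T]$.

Let $F$ bound $|f(x,d)+G(x)u|$ for $|x|\le1$, $d\in D$ and $|u|_\infty\le mU_0$. Choose $J=J(\rho)\ge0$ with
\begin{equation}\label{Eq:Tail}
R_J+F\,(T-t_J)<\rho .
\end{equation}
Before $t_J$, the controller is $u\in w(y)$ as long as $|y|\le R_J/7$. By~\eqref{Eq:Hold} and Gronwall's inequality, a sufficiently small $\nu(\rho)\le R_J/14$ keeps $|x|<R_J/14$ up to time $t_J$. From $\max\{s,t_J\}$ on, the speed is at most $F$ while $|x|\le1$, and~\eqref{Eq:Tail} proves the claim. The value of the bit played no role.

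\emph{Stability.} Let $\eta=0$. Since $\rho$ is arbitrary in the claim, a solution that is at the origin stays there. Thus $x(t)=0$ for $t\ge T$, and in particular for $t\ge T_c$. If $|x(s)|\le\nu(\nu(\rho))$, then $|x|\le\nu(\rho)$ until the end of the current period. During the next period $|x|\le\rho$, and afterwards $x=0$. This proves (a). Together with the uniform bound on $[0,T)$, it also proves (iii).

\emph{Noise.} Given $\rho\in(0,1]$, put $\nu=\nu(\rho)$, $J=J(\nu)$ and
\[
\bar\eta(c)=\min\big(\{\nu\}\cup\{\varepsilon_j:\ j<J,\ 2r_j\le c\}\big).
\]
The minimum is over a finite set, so $\bar\eta$ is positive, and it is nonincreasing. If $|\eta|\le\bar\eta(|x|)$, then Lemma~\ref{Lem:Stage} applies in every stage $j<J$. As before, $|x(t_J)|\le R_J$, and~\eqref{Eq:Tail} with $\nu$ in place of $\rho$ gives $|x(T)|\le\nu$. The same argument shows that every later period ends in $B_\nu$. By the claim, $|x|\le\rho$ during all periods after the first. This proves (b).
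\end{proof}

\begin{remark}
Theorem~\ref{Th:Yes} is an existence result, and~\eqref{Eq:Controller} is not optimized for implementation. The input switches rapidly, and the sampling instants accumulate at both ends of each period. The threshold $\bar\eta$ may tend to zero for large states. Unlike~\cite{GG}, we make no claim that $T_c$ is close to the least \textit{UBST}.
\end{remark}

\section{Examples: plants that admit every predefined \textit{UBST} with bounded gain}
\label{Sec:Ex}

The first application removes the singularity from prescribed-time controllers. No normal form or Lyapunov function is needed.

\begin{corollary}\label{Cor:PT}
Suppose that $f(0,d_0)=0$ for some $d_0\in D$, and that~\eqref{Eq:Plant} has a prescribed-time controller for one horizon $T$. Then, for every $T_c>0$, a one-bit controller with bounded gain makes~\eqref{Eq:Plant} fixed-time stable with \textit{UBST} $T_c$, and has properties (a) and (b).
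\end{corollary}
\begin{proof}
We check Assumption~\ref{As:Steer}, where it suffices to consider $\tau\le T$. Start the prescribed-time controller $k$ at time $T-\tau$ from $B_R$. At some time $T'<T$ all its solutions lie in $B_r$. Until then they stay in a compact set, on which $k$ is bounded for $t\le T'$. After a shift of time, this gives (S1).

For $\delta\equiv d_0$, the zero function is a solution. By continuous dependence in reverse time, there is $R>0$ such that every point of $B_R$ is the state at time $T-\tau$ of a solution with $x(0)\in B_{r_*}$. Every solution that starts in $B_R$ at time $T-\tau$ is therefore the final part of a solution from $B_{r_*}$. Its state and input obey a bound that is independent of $\tau$ and $r$. This gives (S2).
\end{proof}

\begin{example}
By item 3 of Theorem~\ref{Th:No}, Corollary~\ref{Cor:PT} applies to the plant~\eqref{Eq:Counter}. For this plant, every deadline can be met with a singular gain and no memory, and also with a bounded gain and one bit. No deadline can be met with a bounded gain by a controller of the form~\eqref{Eq:Dynamic}. In particular, the bit cannot be removed from Theorem~\ref{Th:Yes}.
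\end{example}

Assumption~\ref{As:Steer} can also be checked from open-loop controllability alone.

\begin{corollary}\label{Cor:Open}
\begin{enumerate}
\item Consider $\dot x=f_0(x)+G(x)(u+\delta)$ with $|\delta|_\infty\le L$. Suppose that, for $\delta\equiv0$, every state can be driven to the origin in arbitrarily short time by a bounded input. Suppose also that there is $V$ such that, for every $\tau>0$, all states in some neighborhood of the origin can be so driven within time $\tau$ with $|u|_\infty\le V$. Then Assumption~\ref{As:Steer} holds.
\item Suppose the columns of $G$ are smooth and their Lie algebra has rank $n$ everywhere. Then (S1) holds for every drift $f(x,\delta)$, so the statements of Theorem~\ref{Th:Yes} are equivalent to the local condition (S2).
\end{enumerate}
\end{corollary}
\begin{proof}
In item 1, an input $v$ that drives a point of $B_R$ to the origin drives a neighborhood of that point into $B_r$, along uniformly bounded trajectories. Finitely many such neighborhoods cover $B_R$. The inputs $u=v-\delta$, which Definition~\ref{Def:Steer} permits, then give (S1). For small $\tau$, trajectories from $B_{1/2}$ with $|v|_\infty\le V$ stay in $B_1$. Hence (S2) holds with $U_0=\max\{1,V+L\}$.

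In item 2, the Chow--Rashevskii theorem gives, for each initial state, a piecewise constant $v$ on $[0,1]$ that drives $\dot x=G(x)v$ to the origin. Under the input $u(t)=v(t/\theta)/\theta$, the plant in the time $t/\theta$ reads $x'=G(x)v+\theta f(x,\delta)$. For small $\theta\le\tau$, this drives a neighborhood of the initial state into $B_r$, for every $\delta$. A finite cover of $B_R$ gives (S1).
\end{proof}

\begin{example}
Item 1 of Corollary~\ref{Cor:Open} covers the perturbed chain of integrators of~\cite{GG}. By the Chow--Rashevskii theorem it also covers every smooth nonholonomic plant $\dot x=G(x)(u+\delta)$ that satisfies the Lie rank condition everywhere, whether or not it has a chained form. The disturbance is cancelled only in the verification of Assumption~\ref{As:Steer}. The controller~\eqref{Eq:Controller} does not measure it.
\end{example}

\section{Conclusion}
\label{Sec:Concl}

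The removal of singular gains achieved in~\cite{GG} for integrator chains does not extend to all nonlinear plants by feedback of the usual kind. It fails for a smooth planar plant that is controllable in any time and smoothly stabilizable. With one sampled bit, it extends to every perturbed control-affine plant that satisfies Assumption~\ref{As:Steer}. That assumption is also necessary if all deadlines are to be met with a common input bound at the origin.

Two questions remain. The plant~\eqref{Eq:Counter} is not analytic, and we do not know whether a polynomial control-affine plant can behave in the same way. We also do not know whether one bit suffices under Assumption~\ref{As:Steer} when the input enters nonlinearly or the input matrix is uncertain.

\end{document}
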